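# Between Constant and Logarithmic Regret: A Log-Square Criterion for Continuous-Time Equilibrium Seeking in Online Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how sluggish the players of an online game can be before the constant regret of continuous-time Variational Generalized Nash Equilibrium (VGNE) seeking is lost. Each action is the output of an exponentially stable linear plant $P$, possibly infinite-dimensional, whose input has bounded average power. The minimax regret is determined, with its leading constant, as an explicit functional of the plants. It is bounded if and only if every plant is minimum phase and
$$\int_{\mathbb R}\frac{\ln^2|P(\mathrm i\omega)|}{1+\omega^2}\,d\omega<\infty,$$
which is the Paley–Wiener condition with the logarithm squared. Thus a plant with neither zeros nor delay can force unbounded regret. A cascade of lags with time constants $\tau_1\ge\tau_2\ge\cdots$ has regret of order $\sum_k\tau_k\min\{k,\ln T\}$. Heat conduction gives $\ln\ln T$, and every concave sublinear function of $\ln T$ occurs as a growth rate. The upper bound is achieved by a distributed algorithm with sublinear fit under time-varying coupling constraints. The lower bound holds even for centralized algorithms that know the horizon.

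## I. Introduction

In an online noncooperative game, the costs and shared constraints change over time, and the players must act without knowing their future. Distributed algorithms for seeking a VGNE [2] of such a game are judged by regret and by fit, the accumulated constraint violation [3], [4]. In discrete time, the worst-case regret is unbounded even for one player with strongly convex costs, where its optimal order is $\ln T$ [5]–[7].

Continuous time behaves differently. Paternain and Ribeiro [8] obtained constant regret for a single agent. Yu et al. [9] extended this to networks of linear agents whose outputs can be driven like integrators. Chen, Qian, Dang and Qin [1] proved constant regret and $\mathcal O(\sqrt T)$ fit for a class of strongly monotone games with coupling constraints. In all three works, a player directly commands the velocity of its action.

That model omits the actuator. In demand response for buildings, one of the applications named in [1], an action may be a temperature controlled through a conducting wall. The wall has no dead time and no zeros, and it responds instantly. Yet its step response starts more flatly than any power of $t$. Does such a player have the constant regret of continuous time or the logarithmic regret of discrete time? More generally, where is the boundary between the two, and what lies in between?

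Existing results do not settle this. Equilibrium seeking for multi-integrator players concerns static games [10]. Online control gives polylogarithmic regret for finite-dimensional discrete-time systems [11], [12]. The frequency-domain analysis in [13] compares particular learning dynamics. Classical performance limits [14]–[16] concern sensitivity integrals and the tracking of prescribed signals.

**Table I. Comparison with related works.**

| Reference | Player dynamics | Regret | Fit |
|---|---|---|---|
| [5], [6] | One player, discrete time | $\Theta(\ln T)$ | Not applicable |
| [9] | Relative degree one, uncoupled costs | $\mathcal O(1)$ | $\mathcal O(\sqrt T)$ |
| [1] | Single integrators | $\mathcal O(1)$ | $\mathcal O(\sqrt T)$ |
| Herein | Minimum phase, finite log-square integral | $\mathcal O(1)$ | $\mathcal O(\sqrt T)$ |
| Herein | Heat conduction | $\Theta(\ln\ln T)$ | $\mathcal O(\sqrt T)$ |
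| Herein | Any exponentially stable plant | $\Theta(1+\Lambda(T))$, see (3) | $\mathcal O(\sqrt T)$ |

The contributions are as follows (see Table I).

1. A distributed algorithm is constructed for arbitrary exponentially stable plants. For any $\nu\in[1/2,1)$, it has fit $\mathcal O(T^\nu)$ and regret within a factor $(1+\varepsilon)/\nu$ of the optimum, up to an additive constant (Theorem 3.1).
2. A matching lower bound is proved for all causal algorithms with bounded input power (Theorem 3.2). Together the bounds give the log-square criterion for constant regret (Corollary 3.1).
3. For cascades of lags, the order of the regret is expressed through the time constants, and all possible growth rates are identified (Theorem 3.3 and Corollary 3.2).

Section II formulates the problem, Section III proves the main results, Section IV gives two examples, and Section V concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|f\|_T$ for the $L^2[0,T]$ norm, and $[a]_+=\max\{a,0\}$. A transfer function also denotes its causal convolution operator, applied componentwise. The positive constants $c,C$ may change from line to line and never depend on $T$.

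## II. Preliminaries and Problem Formulation

### A. Stable Plants

**Assumption 2.1.** Each plant $P$ is analytic with $|P|\le M$ on a half-plane $\operatorname{Re}s>-a_0$, where $a_0>0$. It is real on the real axis, and $P(0)=1$.

Let $A_\sigma(\omega)=-\ln|P(\sigma+\mathrm i\omega)|$, and call $A=A_0$ the attenuation. Note that $A(\omega)=\mathcal O(\omega^2)$ near $0$. Zeros $z$ of $P$ are counted with multiplicity. The inner–outer factorization gives the following.

**Lemma 2.1** ([19, Ch. II]). *The sum $\sum_z(a_0+\operatorname{Re}z)/(1+|z|^2)$ is finite. For $\sigma\ge0$, the function $A_\sigma/(1+\omega^2)$ is integrable, and for $b>0$ with $P(\sigma+b)\neq0$,*
$$-\frac{\ln|P(\sigma+b)|}{b}=t_P+\frac1b\sum_{\operatorname{Re}z>\sigma}\ln\left|\frac{z-\sigma+b}{z-\sigma-b}\right|+\frac1\pi\int_{\mathbb R}\frac{A_\sigma(\omega)}{b^2+\omega^2}\,d\omega. \tag{1}$$
*Here $t_P=-\limsup_{b\to\infty}b^{-1}\ln|P(b)|\ge0$ is the dead time.*

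We also use outer functions. A continuous even function on a vertical line, bounded above and away from zero, is the boundary modulus of an outer function on the half-plane to its right. We take this function positive on the real axis. It and its reciprocal are bounded, and its log-modulus is the Poisson integral of its boundary values.

**Definition 2.1.** Put $d_P=t_P+2\sum_{\operatorname{Re}z>0}\operatorname{Re}(1/z)$, and call $P$ minimum phase if $d_P=0$. For $L\ge0$ and $T\ge1$, define
$$D(L)=d_P+\frac1\pi\int_{\mathbb R}\frac{[A(\omega)-L]_+}{\omega^2}\,d\omega, \tag{2}$$
$$\Lambda(T)=\int_0^{\ln T}D(L)\,dL. \tag{3}$$

The function $D$ is finite and nonincreasing.

**Remark 2.1.** The term $d_P$ is the classical cost of nonminimum-phase behavior [14], [15]. The rates between $1$ and $\ln T$ come from the other term in (2), which has the following informal meaning. At time $t$ a learner moves with speed about $1/t$, so it can afford to amplify its commands by a factor $t$. Frequencies with $A(\omega)>\ln t$ remain attenuated. By Bode's gain–phase relation, this acts like a dead time $D(\ln t)$.

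**Lemma 2.2.** *For $0\le\sigma\le1$, we have $\int_{\mathbb R}|A_\sigma-A|\,(1+\omega^2)^{-1}d\omega\le C\sigma$.*

*Proof.* It suffices to bound $\int|\partial_\sigma A_\sigma|(1+\omega^2)^{-1}d\omega$ uniformly. Let $B$ be the Blaschke product of $\operatorname{Re}s>-a_0$ formed from the zeros with $\operatorname{Re}z>-a_0/2$. Then $Z=\ln|MB/P|$ is nonnegative and harmonic on $\operatorname{Re}s>-a_0/2$. Harnack's inequality gives $\|\nabla Z\|\le CZ$ on $\operatorname{Re}s\ge0$. Also $\int Z(\sigma+\mathrm i\omega)(1+\omega^2)^{-1}d\omega\le\pi Z(\sigma+1)\le C$. This bounds the contribution of $Z$.

The derivative $\partial_\sigma\ln|B|$ is the sum of the terms $\operatorname{Re}(s-z)^{-1}-\operatorname{Re}(s+2a_0+\bar z)^{-1}$. For real $x\neq0$ and $y$,
$$\int_{\mathbb R}\frac{|x|}{x^2+(\omega-y)^2}\frac{d\omega}{1+\omega^2}=\frac{\pi(1+|x|)}{(1+|x|)^2+y^2}.$$
So each zero contributes at most $C(a_0+\operatorname{Re}z)/(1+|z|^2)$, which is summable. ∎

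### B. Online Noncooperative Game

There are $N$ players on a connected undirected graph with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Player $i$ has a cost $J_i(t,x_i,x_{-i})$ and a compact convex set $\Omega_i\subset\mathbb R^{p_i}$. The players share the constraint $\sum_i g_i(t,x_i)\le\mathbf 0_q$. Write $\Omega=\prod_i\Omega_i$, $F_i=\partial_{x_i}J_i$ and $F=\operatorname{col}(F_1,\dots,F_N)$. All data are measurable in $t$.

Player $i$ chooses an input $u_i$. Starting from rest, its action is
$$x_i=P_iu_i.$$
The functions (2) and (3) for $P_i$ are denoted by $D_i$ and $\Lambda_i$. The integrator of [1], written as $\dot x_i=u_i-x_i$, corresponds to $P_i=1/(1+s)$.

**Assumption 2.2.** The map $F(t,\cdot)$ is $l$-Lipschitz and $m$-strongly monotone, each $J_i$ is $m_0$-strongly convex in $x_i$, and $\alpha:=2m+m_0-2l>0$. Moreover, $\|F_i(\cdot,y)\|_t^2\le G_i^2(1+t)$ for all $y\in\Omega$ and $t\ge0$.

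**Assumption 2.3.** The components of $g_i(t,\cdot)$ are convex, and $\|g_i(t,\cdot)\|\le K_g$ on $\Omega_i$. The Jacobian $\partial_{x_i}g_i$ is uniformly bounded, and it is Lipschitz in $x_i$ uniformly on bounded time intervals. For every $T$, the set
$$\Omega^\flat_T=\Big\{y\in\Omega:\ \textstyle\sum_ig_i(t,y_i)\le\mathbf 0_q\text{ for all }t\le T\Big\}$$
is nonempty.

The inequality $\alpha>0$ is the condition $m+m_0/2>l$ of [1]. It is used through the following estimate.

**Lemma 2.3** ([1]). *For all $x$ and $y$,*
$$\sum_i\big[J_i(t,x_i,y_{-i})-J_i(t,y)\big]\le F(t,x)^\top(x-y)-\frac\alpha2\|x-y\|^2.$$

*Proof.* Strong convexity and the Lipschitz bound show that the left side is at most $F(t,y)^\top(x-y)+(l-m_0/2)\|x-y\|^2$. Now apply strong monotonicity. ∎

### C. Performance Metrics

The VGNE $x^*$ solves the variational inequality for $\int_0^TF(t,\cdot)\,dt$ on $\Omega_T^\flat$. As in [1], the regret is $\mathcal R^T=\mathcal R^T(x^*)$, where
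$$\mathcal R^T(y)=\int_0^T\sum_i\big[J_i(t,x_i(t),y_{-i})-J_i(t,y)\big]\,dt.$$
The output of a general plant cannot be projected onto $\Omega_i$. Unlike [1], we therefore allow excursions from $\Omega_i$ and charge them to the fit:
$$\mathcal F^T=\Big\|\Big[\int_0^T\sum_ig_i(t,x_i)\,dt\Big]_+\Big\|+\int_0^T\sum_i\operatorname{dist}(x_i,\Omega_i)\,dt.$$

**Definition 2.2.** An algorithm is $U$-admissible on a class of games if it has two properties:

- games that agree on $[0,t)$ produce the same input on $[0,t)$;
- $\|u\|_t^2\le U^2(1+t)$ for every $t$ and every game in the class.

It is admissible if it is $U$-admissible for some $U$.

## III. Main Results

This section first constructs the algorithm, then proves the matching lower bound, and finally treats cascades of lags.

### A. Distributed VGNE Seeking Algorithm

Fix $\nu\in[1/2,1)$ and $0<\kappa<(1-\nu)/6$, and put $\theta=\nu-6\kappa>0$. For small $\lambda>0$, let $\delta=\lambda^\kappa$ and $\rho=\lambda^{\nu-5\kappa}$. Let $\Delta$ be the outer function on $\operatorname{Re}s>0$ with
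$$|\Delta(\mathrm i\omega)|^2=\frac{|P(\mathrm i\omega)|^2+\rho^2}{1+\rho^2}.$$
Define
$$H=\frac{P}{(1+\delta s)\Delta},\qquad d=-H'(0),\qquad Q_\lambda=\frac{d}{(1+\delta s)\Delta\,(1-H)}.$$
Here $\Delta$ is the spectral factor of linear-quadratic tracking [16], and $Q_\lambda$ has the form of an internal model controller [17]. The product $PQ_\lambda=dH/(1-H)$ is a discrete-time integrator with its unit delay replaced by $H$. The next lemma compares it with a true integrator.

**Lemma 3.1.** *Put $W_\lambda=1/s-PQ_\lambda$ and $V_\lambda=1/s-Q_\lambda$. For all sufficiently small $\lambda$, both are analytic on $\operatorname{Re}s>-\lambda$, where*
$$|(1+s)W_\lambda|\le C\lambda^{-5\kappa},\qquad |(1+s)V_\lambda|\le C\lambda^{-\nu}. \tag{4}$$
*Moreover, for all real $\omega$,*
$$2\operatorname{Re}W_\lambda(\mathrm i\omega-\lambda/2)\le D\big(\theta\ln\tfrac1\lambda\big)+C\lambda^\kappa. \tag{5}$$
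*The constant $C$ is independent of $\lambda$.*

*Proof.* **Step 1: Continuation.** On $\operatorname{Re}s\ge0$ we have $\rho/\sqrt2\le|\Delta|\le M$ and $|P/\Delta|\le\sqrt2$. The function $S(s)=(P(s)P(-s)+\rho^2)/(1+\rho^2)$ equals $|\Delta|^2$ on the imaginary axis. By Schwarz reflection, $\Delta$ continues across the axis, with $\Delta(0)=1$ and
$$1/\Delta(s)=\Delta(-s)/S(s). \tag{6}$$
On a fixed small disc about $0$, both $P$ and $S$ are close to $1$. Hence $1/\Delta$ and $H$ are bounded on that disc, uniformly in $\lambda$. In particular, $|d|\le C$.

Now let $s=-x+\mathrm i\omega$ with $0\le x\le c\rho$. Since $P'$ is bounded near the axis, for small $c$ we have
$$|S(s)|\ge\tfrac12|\Delta(\mathrm i\omega)|^2,\qquad |P(s)|\le C|\Delta(\mathrm i\omega)|.$$
The function $|\Delta(\mathrm i\,\cdot)|$ is uniformly Lipschitz and at least $\rho/\sqrt2$. Therefore $|\Delta(\mathrm i\omega')|\le|\Delta(\mathrm i\omega)|(1+C|\omega-\omega'|/\rho)$. Taking logarithms and applying the Poisson formula gives $|\Delta(-s)|\le C|\Delta(\mathrm i\omega)|$. By (6),
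$$|P/\Delta|\le C,\qquad |1/\Delta|\le C/\rho\qquad\text{on }\operatorname{Re}s\ge-c\rho. \tag{7}$$

**Step 2: The denominator.** On the imaginary axis,
$$|P/\Delta|^2=1+\rho^2\frac{|P|^2-1}{|P|^2+\rho^2}\le1+C\rho^2\omega^2.$$
Since $\rho/\delta=\lambda^\theta$ is small, $1-|H|^2\ge\frac12\delta^2\omega^2/(1+\delta^2\omega^2)$. Consequently,
$$\operatorname{Re}(1-H(s))\ge\frac14\operatorname{Re}\frac{\delta s}{1+\delta s} \tag{8}$$
on the axis. Both sides are bounded and harmonic, so (8) holds on $\operatorname{Re}s\ge0$.

Letting $s\downarrow0$ gives $d\ge\delta/4$. By Taylor's formula on the fixed disc, $|1-H|\ge\delta|s|/8$ for $|s|\le c_1\delta$, with $c_1$ independent of $\lambda$. For $\operatorname{Re}s\ge0$ and $|s|\ge c_1\delta/2$, (8) gives $|1-H|\ge c\delta^4$. By (7) and Cauchy's estimate, $|H'|\le C/\rho$ on $\operatorname{Re}s\ge-c\rho$. Hence $|1-H|\ge c\delta^4$ whenever $|s|\ge c_1\delta$ and $\operatorname{Re}s\ge-c_2\rho\delta^4$.

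Both $Q_\lambda$ and $PQ_\lambda$ have a simple pole at $0$ with residue $1$, so $W_\lambda$ and $V_\lambda$ are analytic there. Use $|1+s|\le C|1+\delta s|/\delta$ for $|s|\ge c_1\delta$, and the maximum principle for $|s|\le c_1\delta$. This gives
$$|(1+s)W_\lambda|\le C\delta^{-5},\qquad|(1+s)V_\lambda|\le C\rho^{-1}\delta^{-5}$$
on $\operatorname{Re}s\ge-c_2\rho\delta^4$. Since $\rho\delta^4=\lambda^{\nu-\kappa}\gg\lambda$, (4) follows.

**Step 3: The real part.** If $|H|\le1$ and $H\ne1$, then $\operatorname{Re}\frac H{1-H}\ge-\frac12$. Thus $2\operatorname{Re}W_\lambda\le d$ on the axis. By Cauchy's estimate, moving left by $\lambda/2$ changes $W_\lambda$ by at most $C\lambda\rho^{-1}\delta^{-9}=C\lambda^{1-\nu-4\kappa}\le C\lambda^\kappa$.

Combine (1) at $\sigma=0$ with the Poisson formula for $\Delta$, and let $b\downarrow0$. Dominated convergence gives
$$d=\delta+d_P+\frac1\pi\int_{\mathbb R}\frac{f(A(\omega))}{\omega^2}\,d\omega,\qquad f(a)=\frac12\ln\frac{1+\rho^2e^{2a}}{1+\rho^2}.$$
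We have $f(0)=0$ and $0\le f'(a)\le\min\{1,\rho^2e^{2a}\}$. With $L=\ln(\delta/\rho)=\theta\ln(1/\lambda)$, it follows that $f(a)\le\delta^2[a]_++[a-L]_+$. Therefore $d\le D(L)+C\delta$, which proves (5). ∎

To handle the set constraints, append to $g_i$ the component
$$\big(\operatorname{dist}^2(x_i,\Omega_i)+e^{-2t}\big)^{1/2}-e^{-t}.$$
It preserves Assumption 2.3, vanishes on $\Omega_i$, and is at least $\operatorname{dist}(x_i,\Omega_i)-e^{-t}$. It then suffices to bound each component of $\int_0^T\sum_ig_i\,dt$ from above.

Choose $\beta\in(0,\alpha)$ and a small $\lambda_0\in(0,1)$, and put $\eta(t)=\beta^{-1}\int_0^{\lambda_0}e^{-\lambda t}d\lambda$. With all states starting at zero, the algorithm is
$$\left\{\begin{aligned}
v_i&=-F_i(t,\Upsilon^i)-\partial_{x_i}g_i(t,x_i)^\top\mu_i,\qquad \mu_i=(1+t)^{1-2\nu}\chi_i,\\
u_i&=\frac1\beta\int_0^{\lambda_0}Q_{i,\lambda}\big[e^{-\lambda t}v_i\big]\,d\lambda,\\
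\dot w_i&=\eta v_i,\qquad\Upsilon^i_i=w_i,\qquad \dot\Upsilon^i_j=-\sum_{k\in\mathcal N_i}(\Upsilon^i_j-\Upsilon^k_j)\quad(j\neq i),\\
\dot\chi_i&=\Pi_{\ge0}\Big[\chi_i,\ g_i(t,x_i)-K_0\eta\mu_i-K_\mu\sum_{j\in\mathcal N_i}\operatorname{sgn}(\chi_i-\chi_j)\Big].
\end{aligned}\right. \tag{9}$$
Here $w$ is a virtual action profile and $\Upsilon^i$ is player $i$'s estimate of it. The estimator and the signum coupling follow [1], [9], and the leakage term follows [18]. The integral over $\lambda$ produces a gain of order $1/t$ while gradually widening the band on which the plant is inverted.

The last line of (9) is understood as the inclusion $\dot\chi\in g-K_0\eta\mu-\partial\Psi(\chi)$. The function $\Psi$ equals $K_\mu\sum_{\{i,j\}\in\mathcal E}\|\chi_i-\chi_j\|_{\ell^1}$ on the nonnegative orthant and $+\infty$ elsewhere.

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold. Let $\nu\in[1/2,1)$, $\varepsilon>0$ and $K_\mu\ge NK_g$. Then $\beta,\kappa,\lambda_0,K_0$ can be chosen so that (9) is admissible and, for all $T\ge1$,*
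$$\mathcal R^T\le\frac{1+\varepsilon}{2\alpha\nu}\sum_{i=1}^NG_i^2\Lambda_i(T^\nu)+C,\qquad \mathcal F^T\le CT^\nu.$$
*The parameters, $U$ and $C$ depend only on $\nu,\varepsilon$, the plants, the graph, $\Omega$ and the constants in the assumptions.*

*Proof.* Put $\tilde x=w-x$. Then
$$\tilde x_i=\frac1\beta\int_0^{\lambda_0}W_{i,\lambda}[e^{-\lambda t}v_i]\,d\lambda,\qquad w_i-u_i=\frac1\beta\int_0^{\lambda_0}V_{i,\lambda}[e^{-\lambda t}v_i]\,d\lambda. \tag{10}$$
By (4), the impulse responses in (10) have $L^2$ norms that are integrable in $\lambda$. So $v\mapsto(x,w,\Upsilon)$ is causal and bounded from $L^2$ to $L^\infty$ on bounded intervals. Given $x$, the inclusion has a unique solution $\chi$, and $x\mapsto\chi$ is Lipschitz in the supremum norm [20, Ch. III]. Picard iteration gives a unique local solution of (9). The bound on $\|v\|_t$ in Step 3 makes it global.

**Step 1: Filter estimates.** In this step and up to (15), $C$ is independent of $\lambda_0$ and $K_0$. Define the nonincreasing weights
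$$h_i(t)=\frac1{2\beta}\int_0^{\lambda_0}D_i\big(\theta\ln\tfrac1\lambda\big)e^{-\lambda t}d\lambda,\qquad h_0(t)=\int_0^{\lambda_0}\lambda^\kappa e^{-\lambda t}d\lambda.$$
They satisfy $h_i+h_0\le C\eta\le C\lambda_0$ and $\int_0^\infty h_0\le1/\kappa$.

Let $\bar v=e^{-\lambda t/2}v_i\mathbf 1_{[0,T]}$. By causality, $\int_0^Tv_i^\top W_{i,\lambda}[e^{-\lambda t}v_i]\,dt$ is the quadratic form of the transfer function $W_{i,\lambda}(s-\lambda/2)$ at $\bar v$. Parseval's identity and (5) give
$$\int_0^Tv_i^\top\tilde x_i\,dt\le\int_0^T(h_i+Ch_0)\|v_i\|^2dt. \tag{11}$$
Since $11\kappa<1$, (4) and the Cauchy–Schwarz inequality give
$$\|\tilde x\|_T+\|\dot w\|_T\le C\int_0^{\lambda_0}\lambda^{-5\kappa}\|e^{-\lambda t}v\|_T\,d\lambda\le C\Big(\int_0^Th_0\|v\|^2dt\Big)^{1/2}.$$

For each $j$, the errors $\Upsilon^i_j-w_j$ obey a linear system driven by $\dot w_j$. Its matrix is minus the Laplacian with row and column $j$ deleted, which is negative definite. Hence $\|\Upsilon^i-w\|_T\le C\|\dot w\|_T$. With $r_i=F_i(t,x)-F_i(t,\Upsilon^i)$, we obtain
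$$\|\tilde x\|_T^2+\|r\|_T^2\le C\int_0^Th_0\|v\|^2dt. \tag{12}$$

**Step 2: Regret.** Fix $y\in\Omega_T^\flat$. We have $F_i(t,x)=r_i-v_i-\partial_{x_i}g_i^\top\mu_i$. Lemma 2.3 and the convexity of $g_i$ give
$$\mathcal R^T(y)\le\int_0^T\Big[(r-v)^\top(x-y)+\sum_i\mu_i^\top\big(g_i(t,y_i)-g_i(t,x_i)\big)\Big]dt-\frac\alpha2\|x-y\|_T^2.$$

Feasibility of $y$ and connectedness of the graph imply
$$\sum_i\mu_i^\top g_i(t,y_i)\le\sum_i(\mu_i-\mu_1)^\top g_i(t,y_i)\le\Psi(\mu).$$
Every element of $\partial\Psi(\chi)$ has inner product $\Psi(\mu)$ with $\mu$. Since $(1+t)^{1-2\nu}$ is nonincreasing,
$$\sum_i\mu_i^\top\big(g_i(t,y_i)-g_i(t,x_i)\big)\le-\frac{d}{dt}\frac{(1+t)^{1-2\nu}\|\chi\|^2}{2}-K_0\eta\|\mu\|^2. \tag{13}$$
The derivative of $1/\eta=\beta t/(1-e^{-\lambda_0t})$ is at most $\beta$. Integration by parts yields
$$-\int_0^Tv^\top(w-y)\,dt\le\frac{\|y\|^2}{2\eta(0)}-\frac{\|w(T)-y\|^2}{2\eta(T)}+\frac\beta2\|w-y\|_T^2. \tag{14}$$

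Put
$$E(T)=\frac{(1+T)^{1-2\nu}\|\chi(T)\|^2}2+\frac{\|w(T)-y\|^2}{2\eta(T)}.$$
Combining (11)–(14) with $w=x+\tilde x$ and Young's inequality gives
$$\begin{aligned}\mathcal R^T(y)&+E(T)+\frac{\alpha-\beta}4\|x-y\|_T^2+\|r\|_T^2+K_0\int_0^T\eta\|\mu\|^2dt\\&\le\frac{\|y\|^2}{2\eta(0)}+\sum_i\int_0^T(h_i+Ch_0)\|v_i\|^2dt.\end{aligned}$$
Because $\alpha/\beta>1$, we also have
$$\|v_i\|^2\le\frac\alpha\beta\|F_i(t,y)\|^2+C\big(\|x-y\|^2+\|r\|^2+\|\mu\|^2\big). \tag{15}$$
Take $\lambda_0$ small and $K_0$ large. The last three terms of (15) are then absorbed on the left. For a nonincreasing weight $h\ge0$, Assumption 2.2 and integration by parts give $\int_0^Th\|F_i(t,y)\|^2dt\le G_i^2(h(0)+\int_0^Th\,dt)$. Therefore
$$\mathcal R^T(y)+E(T)+c\|x-y\|_T^2+c\|r\|_T^2\le C+\frac\alpha\beta\sum_iG_i^2\int_0^Th_i\,dt. \tag{16}$$
For $T\ge1$,
$$2\beta\int_0^Th_i\,dt\le\int_0^1D_i\big(\theta\ln\tfrac1\lambda\big)\min\{T,1/\lambda\}\,d\lambda\le D_i(0)+\frac{\Lambda_i(T^\theta)}\theta.$$
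Choose $\beta$ and $\kappa$ so that $\alpha^2\nu\le(1+\varepsilon)\beta^2\theta$. Setting $y=x^*$ proves the regret bound.

**Step 3: Fit and input power.** By convexity, $\mathcal R^T(y)\ge-\|F(\cdot,y)\|_T\|x-y\|_T$. So (16) shows that $E(T)$, $\|x-y\|_T^2$ and $\|r\|_T^2$ are at most $C(1+T)$ for every $T\ge0$. Consequently,
$$\|w(t)\|\le C,\quad\|\chi(t)\|\le C(1+t)^\nu,\quad\|\mu(t)\|\le C(1+t)^{1-\nu},\quad\|v\|_t\le C(1+t)^{3/2-\nu}.$$

Sum the last line of (9) over $i$. The signum terms cancel, and the projection can only increase $\dot\chi$. Hence, componentwise,
$$\int_0^T\sum_ig_i(t,x_i)\,dt\le\sum_i\chi_i(T)+K_0\int_0^T\eta\sum_i\mu_i\,dt\le CT^\nu.$$
Finally, $\|e^{-\lambda t}v\|_T\le C\min\{1+T,1/\lambda\}^{3/2-\nu}$. By (4) and (10),
$$\|u-w\|_T\le C\int_0^1\lambda^{-\nu}\min\{1+T,1/\lambda\}^{3/2-\nu}d\lambda\le C\sqrt{1+T}.$$
Since $w$ is bounded, the algorithm is admissible. ∎

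### B. Lower Bound and the Log-Square Criterion

The lower bound uses cost pulses that shift the equilibrium but are nearly orthogonal to every response the plant can produce once the pulse has begun.

**Lemma 3.2.** *For every $L\ge1$ and all sufficiently small $\sigma>0$, there is a real function $\varphi$ on $[0,\infty)$ such that*
$$\int e^{2\sigma t}\varphi^2dt\le1,\qquad\Big(\int\varphi\,dt\Big)^2\ge D(L)-C\sigma,\qquad\Big|\int\varphi\,P\bar u\,dt\Big|\le e^{-L}\|\bar u\|_{L^2}$$
*for all $\bar u\in L^2[0,\infty)$. Neither $C$ nor the range of $\sigma$ depends on $L$.*

*Proof.* Work in $L^2(e^{-2\sigma t}dt)$, with inner product $\langle\cdot,\cdot\rangle$. Let $u^\circ$ minimize
$$\langle1-Pu,1-Pu\rangle+e^{-2L}\langle u,u\rangle.$$
Denote the minimum by $\Gamma>0$ and put $f=1-Pu^\circ$. Optimality gives $\langle f,P\bar u\rangle=e^{-2L}\langle u^\circ,\bar u\rangle$ for all $\bar u$. Taking $\bar u=u^\circ$ shows that $\langle f,1\rangle=\Gamma$. Thus $\varphi=e^{-2\sigma t}f/\sqrt\Gamma$ has the first and third properties, and $(\int\varphi)^2=\Gamma$.

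To compute $\Gamma$, let $\Delta_\sigma$ be outer on $\operatorname{Re}s>\sigma$ with squared boundary modulus $|P|^2+e^{-2L}$. Put $\psi=\Delta_\sigma u$ and $\varpi=P(2\sigma)/\Delta_\sigma(2\sigma)$. Pairing with $1$ evaluates the Laplace transform at $2\sigma$, so the objective equals
$$\frac1{2\sigma}-2\varpi\langle\psi,1\rangle+\langle\psi,\psi\rangle.$$
Since $u\mapsto\psi$ is a bijection, $\Gamma=(1-\varpi^2)/(2\sigma)$.

Write $\varpi^2=e^{-2\sigma X}$. Formula (1) with $b=\sigma$ gives
$$\begin{aligned}X&=t_P+\frac1\sigma\sum_{\operatorname{Re}z>\sigma}\ln\frac{|z|}{|z-2\sigma|}+\frac1{2\pi}\int\frac{\ln(1+e^{2(A_\sigma-L)})}{\sigma^2+\omega^2}\,d\omega\\&\ge t_P+2\sum_z\frac{[\operatorname{Re}z-\sigma]_+}{|z|^2}+\frac1\pi\int\frac{[A_\sigma-L]_+}{\sigma^2+\omega^2}\,d\omega.\end{aligned}$$
Lemma 2.1 gives $\sum_{\operatorname{Re}z>0}|z|^{-2}<\infty$, so the first two terms are at least $d_P-C\sigma$. Fix $\omega_0>0$ with $A\le1$ on $[-\omega_0,\omega_0]$. Restrict the last integral to $|\omega|\ge\omega_0$ and apply Lemma 2.2. This yields $X\ge D(L)-C\sigma$.

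The function $(1-e^{-2\sigma X})/(2\sigma)$ is increasing and is at least $X-\sigma X^2$ for $X\ge0$. As $D(L)\le D(0)$, we conclude that $\Gamma\ge D(L)-C\sigma$. ∎

The next lemma converts such pulses into regret. Its moving center, with steps of order $1/t$, comes from the discrete-time minimax analyses in [6], [7].

Fix a player with plant $P$, let $\Omega_i$ be the ball of radius $R_0$ about $0$, and let $\mathbf e$ be a unit vector. Let $I_k$ be disjoint intervals, in increasing order, with left endpoints $t_k\ge1$ and $I_k\subset[t_k,2t_k]$. Given $\phi_k\in L^2(I_k)$, put
$$b_k=\int\phi_k\,dt,\qquad a_k=\frac{b_k}{\alpha t_k}.$$
Retain only the intervals contained in $[0,T]$. Let $\xi_k$ be a fresh fair sign if $|\sum_{j<k}\xi_ja_j|\le R_0/2$, and let $\xi_k=0$ otherwise. The player's cost is
$$J_i(t,x_i)=\frac\alpha2\|x_i-y(t)\mathbf e\|^2-\zeta(t)\mathbf e^\top x_i,\qquad y(t)=\sum_{t_k\le t}\xi_ka_k,\quad\zeta=\sum_k\xi_k\phi_k. \tag{17}$$
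Different players use independent signs, and $g_i\equiv0$. These games have $m=m_0=l=\alpha$.

**Lemma 3.3.** *Let $\varepsilon\in(0,1)$ and $\gamma>1$. Suppose that $\sum_ka_k^2\le\varepsilon R_0^2/4$ and*
$$\Big|\int\phi_k\,P\bar u\,dt\Big|\le C_0\,t_k^{-\gamma}|I_k|^{1/2}\|\bar u\|_{L^2}\qquad\text{for all }\bar u\in L^2(I_k). \tag{18}$$
*Then the gradient of (17) on $\Omega_i$ has norm at most $2\alpha R_0+\sum_k|\phi_k(t)|$. For every $U$-admissible algorithm, this player's expected contribution to $\mathcal R^T$ is at least*
$$\frac{1-\varepsilon}{2\alpha}\sum_k\frac{b_k^2}{t_k}-C,$$
*where $C$ depends only on $C_0$, $\gamma$ and $U$.*

*Proof.* Since $|a_k|\le R_0/2$, we have $|y(t)|\le R_0$, which gives the gradient bound. The $\xi_k$ are martingale differences, so Chebyshev's inequality gives $\mathbb E\xi_k^2\ge1-\varepsilon$.

The costs are uncoupled, so $x_i^*$ minimizes $\int_0^TJ_i\,dt$ on $\Omega_i$. Replace $x_i^*$ by $y(T)\mathbf e$ and discard the player's own quadratic term. The contribution to the regret is then at least
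$$y(T)\int_0^T\zeta\,dt-\frac\alpha2\int_0^T(y(T)-y(t))^2dt-\int_0^T\zeta\,\mathbf e^\top x_i\,dt.$$
By orthogonality, the first two terms have expectation
$$\sum_k\mathbb E\xi_k^2\Big(a_kb_k-\frac\alpha2t_ka_k^2\Big)=\sum_k\mathbb E\xi_k^2\,\frac{b_k^2}{2\alpha t_k}.$$

The last integral has expectation $\sum_k\int\phi_kP\bar u_k\,dt$, where $\bar u_k=\mathbb E[\xi_k\mathbf e^\top u_i]$. Causality of the algorithm gives $\bar u_k=0$ before $t_k$. Causality of $P$ lets us discard its values after $I_k$. By (18) and $2ab\le a^2+b^2$, the sum is at most
$$\frac{C_0}2\sum_kt_k^{-\gamma}\,\mathbb E\int_{I_k}(1+\|u_i\|^2)\,dt\le C\,\mathbb E\int_1^\infty t^{-\gamma}(1+\|u_i\|^2)\,dt.$$
Admissibility and integration by parts bound this by a constant. ∎

**Theorem 3.2.** *Suppose that Assumption 2.1 holds, and fix $\alpha,G_i>0$ and $\varepsilon\in(0,1)$. There is $R_0>0$ with the following property. Consider the games satisfying Assumption 2.2 with $m=m_0=l=\alpha$, $g_i\equiv0$, and $\Omega_i$ the ball of radius $R_0$. For every $U$ there is $C$ such that, for every $T\ge1$ and every $U$-admissible algorithm, one of these games has*
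$$\mathcal R^T\ge\frac{1-\varepsilon}{2\alpha}\sum_{i=1}^NG_i^2\Lambda_i(T)-C.$$
*The algorithm may be centralized, may know $T$, and may ignore the fit.*

*Proof.* **Step 1: The pulses.** Fix a player, drop its index, and put $G'=G-2\alpha R_0>0$. Fix $\gamma>1$ and a large $k_0$. For $k\ge k_0$, let $I_k=[k^2,(k+1)^2)$. Take $\varphi_k$ from Lemma 3.2 with $\sigma=k^{-1/2}$ and $L=2\gamma\ln k$, and set
$$\phi_k(t)=G'\sqrt{2k-1}\,\varphi_k(t-k^2)\,\mathbf 1_{I_k}(t).$$
Then $\|\sum_k|\phi_k|\|_t^2\le G'^2\sum_{k^2\le t}(2k-1)\le G'^2t$. Thus the gradient bound of Lemma 3.3 gives Assumption 2.2.

The discarded tail of $\varphi_k$ has $L^2$ norm at most $e^{-2\sqrt k}$ and $L^1$ norm at most $k^{1/4}e^{-2\sqrt k}$. The left side of (18) is therefore at most
$$G'\sqrt{2k-1}\,\big(k^{-2\gamma}+Me^{-2\sqrt k}\big)\|\bar u\|_{L^2},$$
so (18) holds. Also $\|\varphi_k\|_{L^1}\le k^{1/4}$, whence $|a_k|\le Ck^{-5/4}$. The condition on $\sum a_k^2$ holds when $k_0$ is large.

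**Step 2: Summation.** Lemma 3.2 and the tail estimate give
$$\frac{b_k^2}{t_k}\ge\frac{2G'^2}{k}D(2\gamma\ln k)-Ck^{-3/2}.$$
Sum over $k_0\le k\le\sqrt T-1$ and compare with an integral. Since $D$ is bounded and nonincreasing,
$$\sum_k\frac{b_k^2}{t_k}\ge\frac{G'^2}\gamma\Lambda(T^\gamma)-C\ge\frac{G'^2}\gamma\Lambda(T)-C.$$
Apply Lemma 3.3, with $\varepsilon/2$, to every player. Take $R_0$ and $\gamma-1$ small. The expected regret then satisfies the claimed bound, and hence so does the regret for some choice of signs. ∎

The two theorems now give the main conclusion. Here a regret bound is required to be uniform over games with given constants, as in [1].

**Corollary 3.1.** *Under Assumptions 2.1–2.3, with all $G_i>0$, admissible algorithms can guarantee constant regret if and only if every $P_i$ is minimum phase and*
$$\int_{\mathbb R}\frac{\ln^2|P_i(\mathrm i\omega)|}{1+\omega^2}\,d\omega<\infty. \tag{19}$$
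*In that case, (9) with $\nu=1/2$ achieves $\mathcal R^T=\mathcal O(1)$ and $\mathcal F^T=\mathcal O(\sqrt T)$. Otherwise, the infimum of the coefficients $c$ for which admissible algorithms with sublinear fit can guarantee*
$$\mathcal R^T\le\frac c\alpha\sum_iG_i^2\Lambda_i(T)+\mathcal O(1)$$
*equals $1/2$.*

*Proof.* If $d_P>0$, then $\Lambda$ is unbounded. If $d_P=0$, Tonelli's theorem gives
$$\sup_T\Lambda(T)=\frac1{2\pi}\int_{\mathbb R}\frac{[A(\omega)]_+^2}{\omega^2}\,d\omega.$$
Since $A\ge-\ln M$ and $A=\mathcal O(\omega^2)$ near $0$, this is finite exactly when (19) holds. Apply Theorem 3.2 and Theorem 3.1, letting $\nu\uparrow1$ for the last assertion. ∎

**Remark 3.1.** With the first power of $|\ln|P||$ in place of the square, (19) is the Paley–Wiener condition. By Lemma 2.1, every plant considered here satisfies that weaker condition. The optimality in Corollary 3.1 is in terms of $\alpha$ and $G_i$. It is not asserted separately for each triple $(m,m_0,l)$ or each $\Omega$.

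### C. Cascades of First-Order Lags

Consider the plants
$$P(s)=\prod_{k\ge1}\frac1{1+\tau_ks},\qquad\tau_1\ge\tau_2\ge\cdots\ge0,\quad\sum_k\tau_k<\infty. \tag{20}$$
They satisfy Assumption 2.1 and have neither zeros nor dead time. Put
$$\Sigma(T)=\sum_k\tau_k\min\{k,\ln T\}.$$
The gradients used in Theorem 3.2 have bounded power but need not be bounded pointwise. For (20), pointwise bounded gradients, as in [1], already force the optimal order.

**Theorem 3.3.** *For a plant (20), we have $\Lambda(T)\le\pi\Sigma(T)$. If all plants have this form, then Theorem 3.2 also holds with the lower bound*
$$\mathcal R^T\ge\frac c\alpha\sum_iG_i^2\Sigma_i(T)-C,$$
*where $c$ is absolute, for games with $\|F_i(t,y)\|\le G_i$ for all $t$ and $y\in\Omega$. In particular, constant regret is attainable if and only if $\sum_kk\tau_k<\infty$ for every player.*

*Proof.* Write $\bar\tau_n=\sum_{k>n}\tau_k$.

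**Step 1: Upper bound.** Let $n=\lfloor\ln T\rfloor$. Split $A=\sum_k\frac12\ln(1+\tau_k^2\omega^2)$ into the sum $A^-$ of its first $n$ terms and the remainder $A^+$. We have $[A-L]_+\le[A^--L]_++A^+$ and $\frac1\pi\int_{\mathbb R}A^+\omega^{-2}d\omega=\bar\tau_n$. Therefore
$$\Lambda(T)\le\frac1\pi\int_0^\infty\frac{(A^-)^2}{\omega^2}\,d\omega+\bar\tau_n\ln T.$$
Let $Y(\omega)=\#\{k\le n:\tau_k\omega>1\}$. Then
$$A^-(\omega)=\int_0^\infty Y(\omega/b)\frac{b\,db}{1+b^2},\qquad\int_0^\infty\frac{Y^2}{\omega^2}\,d\omega=\sum_{k\le n}(2k-1)\tau_k.$$
Apply Minkowski's inequality in $L^2(d\omega/\omega^2)$ and use $\int_0^\infty b^{1/2}(1+b^2)^{-1}db=\pi/\sqrt2$. This gives $\int_0^\infty(A^-)^2\omega^{-2}d\omega\le\pi^2\sum_{k\le n}k\tau_k$, and hence $\Lambda\le\pi\Sigma$.

**Step 2: Lower bound.** Suppose that $n\ge1$ and $\bar\tau_n>0$, and put $\sigma=n/\bar\tau_n$. Then $\sum_k\min\{1,\sigma\tau_k\}\ge n$. Indeed, the first $n$ terms sum to $n$ if $\sigma\tau_n\ge1$, and the remaining terms do so otherwise. Hence $P(\sigma)\le2^{-n}$. On an interval of length at most $\bar\tau_n/2$, the $L^2$ gain of $P$ is therefore at most
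$$e^{\sigma\bar\tau_n/2}\sup_\omega|P(\sigma+\mathrm i\omega)|\le e^{n/2}2^{-n}\le e^{-n/6}.$$

Take $R_0=\min_iG_i/(4\alpha)$. For each $j\ge j_0$ with $\bar\tau_{6j}>0$, divide $[2^j,2^{j+1})$ into equal intervals with length in $[\bar\tau_{6j}/4,\bar\tau_{6j}/2]$. On each interval use the constant pulse $G/2$.

The gain bound $e^{-j}$ gives (18) with $\gamma=1/\ln2$. Block $j$ contributes $\mathcal O(2^{-j})$ to $\sum a_k^2$, so Lemma 3.3 applies with $\varepsilon=1/2$ when $j_0$ is large. The same block contributes at least $G^2\bar\tau_{6j}/32$ to $\sum b_k^2/t_k$. With $j_1=\lfloor\log_2T\rfloor$ and $T\ge2$,
$$6\sum_{0\le j<j_1}\bar\tau_{6j}\ge\sum_{0\le n<6j_1}\bar\tau_n=\sum_k\tau_k\min\{k,6j_1\}\ge\Sigma(T).$$
The terms with $j<j_0$ affect only the constant. Summing over the players completes the proof. ∎

By (3), $\Lambda(T)$ is always a concave nondecreasing function of $\ln T$. There is no further restriction on its order of growth.

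**Corollary 3.2.** *Let $\psi$ be concave, nondecreasing and unbounded, with $\psi(0)=0$ and $\psi(L)=o(L)$. Then some plant (20) has minimax regret $\Theta(\psi(\ln T))$.*

*Proof.* Put $\psi_j=\psi(j)-\psi(j-1)$, so that $\psi_j\downarrow0$. Set $\tau_k=\sum_{j\ge k}(\psi_j-\psi_{j+1})/j$. This sequence is nonincreasing, with sum $\psi(1)$. The average of $\min\{k,n\}$ over $1\le k\le j$ lies between $\frac12\min\{j,n\}$ and $\min\{j,n\}$. Also $\sum_j(\psi_j-\psi_{j+1})\min\{j,n\}=\psi(n)$. Hence $\psi(n)/2\le\Sigma(e^n)\le\psi(n)$, and Theorems 3.1 and 3.3 apply. ∎

## IV. Examples

Both examples are evaluated analytically.

### A. Online UAV Swarm Game

The constants reported for the swarm game in [1] give $\alpha=1.36$. Replace each integrator by a stabilized vehicle model, such as $P_i=(1+s)^{-2}$ for a double integrator with proportional-derivative feedback. A stable rational plant has $A(\omega)=\mathcal O(\ln|\omega|)$ at infinity and only logarithmic singularities, so (19) holds. Thus constant regret and $\mathcal O(\sqrt T)$ fit survive for minimum-phase vehicles of any finite relative degree.

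### B. Online Thermal Demand-Response Game

Suppose that player $i$ sets the temperature at one face of a wall. Its action is the temperature at the opposite, insulated face. Let $\vartheta_i$ be the squared thickness divided by the diffusivity. The heat equation gives
$$P_i(s)=\frac1{\cosh\sqrt{\vartheta_is}},$$
which has the form (20) with $\tau_k=\vartheta_i/(\pi^2(k-\frac12)^2)$.

Here $A(\omega)=\sqrt{\vartheta_i|\omega|/2}+\mathcal O(1)$. Direct integration gives
$$\frac1\pi\int_{\mathbb R}\frac{\big[\sqrt{\vartheta_i|\omega|/2}-L\big]_+}{\omega^2}\,d\omega=\frac{\vartheta_i}{\pi L},$$
so $D_i(L)=\vartheta_i/(\pi L)+\mathcal O(L^{-2})$. In the sense of Corollary 3.1, the leading term of the minimax regret is therefore
$$\frac{\ln\ln T}{2\pi\alpha}\sum_{i=1}^NG_i^2\vartheta_i.$$
Truncating (20) to finitely many lags would incorrectly predict bounded regret.

Heat conduction is the critical case. If $\tau_k$ has order $k^{-b}$, the minimax regret is bounded for $b>2$, has order $\ln\ln T$ for $b=2$, and has order $(\ln T)^{2-b}$ for $1<b<2$.

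## V. Conclusion

The constant regret of continuous-time VGNE seeking survives an exponentially stable actuator exactly when that actuator is minimum phase and satisfies the log-square condition. Beyond this boundary, the optimal regret is governed by $\sum_iG_i^2\Lambda_i(T)/(2\alpha)$. High-frequency attenuation alone produces every concave rate in $\ln T$ strictly between constant and logarithmic.

The algorithm assumes exact plant models and counts violations of the private sets in the fit. It remains open whether those sets can be enforced at every instant with the same regret. It also remains open whether the loss of a factor up to two is necessary when the fit must be $\mathcal O(\sqrt T)$.
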